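# Discrete Deep Feature Extraction: Optimal Distortion Modulo Translations in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of convolutional feature extractors in Mallat (2012) and Wiatowski et al. (2016) guarantees that distances between signals do not grow. It does not bound how much they can shrink. For signals of length $N$, we construct an exactly translation-invariant, non-expansive convolutional feature extractor that shrinks distances modulo translations by a factor of at most $O(\sqrt{\log N})$, for all pairs of signals. It is evaluated in $O(N^{1+\alpha})$ operations, for any fixed $\alpha>0$. No map into a Hilbert space achieves a smaller order of distortion. The same architecture attains distortion $O(\log^4N)$ with $N(\log N)^{O(1)}$ operations and features. The main tool is a Johnson–Lindenstrauss inequality for random convolutions that holds for all pairs of translation orbits at once.

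## 1. Introduction

A deep convolutional neural network used for feature extraction has two competing tasks. It should forget where a pattern is located, and it should remember everything else.

The mathematical theory has mostly addressed the first task. Mallat (2012) showed that scattering networks are non-expansive, asymptotically translation-invariant, and deformation-stable. Wiatowski et al. (2016) treated signals of finite length and proved non-expansiveness and translation covariance for a wide range of filters, non-linearities, and pooling operators. The zero map has all these properties too. Energy conservation, now known for general scattering filter banks (Getter, 2026), excludes the zero map, but it does not compare two different signals.

The two-sided guarantee one would like from a feature extractor $\Phi$ is
$$
\kappa^{-1}d(f,h)\le|\Phi(f)-\Phi(h)|\le d(f,h)\qquad\text{for all }f,h, \tag{1}
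$$
where $d(f,h)$ is the distance from $f$ to the nearest translate of $h$. We call $\kappa$ the *distortion*.

Inequality (1) is the subject of bilipschitz invariant theory (Cahill et al., 2024). Complete Lipschitz translation invariants were given by Cahill et al. (2020), and finite distortion is attainable for every finite group (Eriksson-Bique, 2018).

The closest earlier constructions are max filter banks, that is, convolutions followed by global max-pooling. The published distortion bounds for random filters are polynomial in the signal length $N$ (Cahill et al., 2022; Mixon & Qaddura, 2022). Each filter yields one feature and order $N$ features are needed, so evaluation by the FFT costs order $N^2\log N$ or more. For some special groups, linear post-processing of max filters is nearly optimal (Cahill et al., 2026). Randomized sketches for shift distances (Andoni et al., 2013) give guarantees for each fixed pair, whereas (1) concerns all pairs.

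**Contributions.** We show that the smallest possible order of distortion, $\sqrt{\log N}$, is attained at almost the cost of reading the input. We also attain polylogarithmic distortion at the cost of polylogarithmically many FFTs. The key new step is Proposition 1: at most positions, the responses of a few random filters reproduce the geometry of *every* pair of orbits. We combine this with a sparse substitute for Gaussian smoothing and a gain control driven by the autocorrelation of the signal.

Several ingredients are borrowed. These are random Fourier features (Rahimi & Recht, 2007), the use of histograms to embed transport distances (Charikar, 2002), and expander hashing (Berinde et al., 2008). Our choice of scales follows the idea of measured descent (Krauthgamer et al., 2005). The lower bound on $\kappa$ is the flat-torus argument of Khot & Naor (2006); we include it for completeness and claim no novelty for it.

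**Notation.** $H_N^m$ is the space of signals $f:\mathbb Z_N\to\mathbb C^m$, and $H_N=H_N^1$. The Euclidean norm is $|\cdot|$, the $\ell^1$-norm is $|\cdot|_1$, and $\|f\|^2=N^{-1}\sum_t|f[t]|^2$. With $e_\xi[t]=e^{2\pi i\xi t/N}$ we write $f=\sum_\xi\hat f[\xi]e_\xi$, so that $\|f\|^2=\sum_\xi|\hat f[\xi]|^2$. We set
$$f^t[s]=f[s+t],\qquad d(f,h)=\min_t\|f-h^t\|.$$
We identify $\mathbb C^k$ with $\mathbb R^{2k}$, and $\langle\cdot,\cdot\rangle$ is the real inner product. Square roots of vectors are entrywise, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants. The constants $C_1,C_2,C_3,N_0$ are absolute and are chosen sufficiently large, in this order. Throughout, $N\ge N_0$.

## 2. The basic building blocks

### 2.1. Convolutional transform

**Definition 1.** Let $1\le m\le N$ and $1\le Q\le\log N$ be integers, and let $1/N\le\varepsilon\le1$. Set
$$k=\lceil C_1Q\log N\rceil,\qquad D=\lceil C_1Qm\varepsilon^{-2}N^{1/Q}\rceil .$$
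The *random convolutional transform* with parameters $(m,Q,\varepsilon)$ consists of the filter banks $A_1,\dots,A_D:H_N^m\to H_N^k$,
$$A_if[t]=\sum_\xi G_{i\xi}\hat f[\xi]e_\xi[t].$$
The entries of the matrices $G_{i\xi}\in\mathbb C^{k\times m}$ are independent circular complex Gaussians of variance $1/k$.

We write $\operatorname{avg}$ for the mean over $1\le i\le D$ and $t\in\mathbb Z_N$. Let $\Delta(x,y)=(|x-y|-y/2)_+$ be the distance from $x$ to $[y/2,3y/2]$.

**Proposition 1.** *With probability at least $1-N^{-2}$, the following hold. For all $f\in H_N^m$,*
$$\operatorname{avg}|A_if[t]|^2\le4\|f\|^2. \tag{2}$$
*For all $f,h$ of norm at most one and all permutations $\pi_1,\dots,\pi_D$ of $\mathbb Z_N$,*
$$\operatorname{avg}\Delta\big(|A_if[t]-A_ih[\pi_it]|,\ \|f^t-h^{\pi_it}\|\big)\le\varepsilon. \tag{3}$$

*Proof.* See Appendix A.

For one fixed pair of orbits, an estimate of this kind is the lemma of Johnson & Lindenstrauss (1984). Here the signals and the permutations may be chosen after the filters. Taking $h=0$ in (3) and rescaling gives
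$$\operatorname{avg}\big(\tfrac12\|v\|-|A_iv[t]|\big)_+\le\varepsilon\|v\|\qquad\text{for all }v. \tag{4}$$

### 2.2. Non-linearities

We use three non-linearities. *Spectral clipping* $K:H_N\to H_N$ replaces each $\hat f[\xi]$ by the nearest point of the disc of radius $N$ about zero. It is 1-Lipschitz, commutes with translations, and satisfies $\|Kf\|\le N^{3/2}$.

The second non-linearity is the complex exponential.

**Lemma 1.** *Let $m=\lceil C_1n\log N\rceil$, let $\omega_1,\dots,\omega_m\in\mathbb R^n$ be independent standard Gaussian vectors, and set $\rho(z)=m^{-1/2}(e^{i\langle\omega_j,z\rangle})_{j\le m}$. With probability at least $1-N^{-2}$, the map $\rho$ is 2-Lipschitz and*
$$|\rho(z)-\rho(z')|\ge\tfrac14\min\{|z-z'|,1\}\qquad\text{whenever }|z-z'|\le4N^2.$$

The third is a soft quantizer. It behaves like the addition of Gaussian noise but has few possible outcomes.

**Lemma 2.** *For integers $n,w\ge1$ there is an explicit map $q$ from $\mathbb R^n$ to probability vectors on $(3w)^{-1}\mathbb Z^n$ such that:*

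*i) $q(z)$ has at most $(4w^2)^{\lceil n/w\rceil}$ non-zero entries;*

*ii) $|\sqrt{q(z)}-\sqrt{q(z')}|\le12w^{3/2}|z-z'|$;*

*iii) if $Y$ has law $q(z)$, then each coordinate of $Y-z$ lies in $[-1,1]$, $\mathbb EY=z$, and $\mathbb Ee^{\langle v,Y-z\rangle}\le e^{|v|^2/2}$ for all $v$.*

### 2.3. Pooling operators

We pool by summing non-negative responses and taking a square root. The reverse triangle inequality gives, for $x_j,x_j'\ge0$,
$$\Big|\sqrt{\textstyle\sum_jx_j}-\sqrt{\textstyle\sum_jx_j'}\Big|^2\le\sum_j\Big|\sqrt{x_j}-\sqrt{x'_j}\Big|^2. \tag{5}$$
We sum over positions and also over randomly grouped channels.

**Lemma 3.** *Let $\Sigma,b$ be positive integers with $2^b\ge2^9\Sigma N^2$. There is a random non-negative matrix $\Pi$ with $2^b$ columns, at most $2^{10}b\Sigma$ rows, and unit column sums such that, with probability at least $1-N^{-2}$,*
$$|\Pi v|_1\ge\tfrac12|v|_1$$
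*for all real $v$ with at most $\Sigma$ non-zero entries. For such $v$, the product $\Pi v$ can be computed in $\Sigma b^{O(1)}$ operations.*

Lemmas 1–3 are proved in Appendix B.

## 3. The network architecture

Fix an integer $1\le Q\le\log N$, and set
$$J=\lceil\log_2N\rceil,\quad w=\lceil C_2Q^2\log(2Q)\rceil,\quad L=12w^{3/2},\quad S=C_3\sqrt{\log L},$$
$$\theta=2^{-13},\qquad R=8S\sqrt J/\theta,\qquad\eta=(2^{15}SL)^{-2}.$$
The numbers $w,L,S,R,1/\eta$ are at most $(\log N)^{O(1)}$.

**First layer.** Draw a random convolutional transform with parameters $(1,\lfloor\log N\rfloor,1/8)$ and stack its banks into $Bf[t]=D^{-1/2}(A_if[t])_{i\le D}$. Draw $\rho$ from Lemma 1 on the space containing these vectors, which has dimension $O(\log^3N)$. Applying $\rho$ at each position, define
$$Uf=\frac R{\sqrt2}\Big(\rho\big(B(f/R)\big),\ \rho\big(BK(f/R)\big)\Big)\in H_N^{2m},\qquad m=O(\log^4N).$$
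Note that $\|Uf\|=R$.

**Second layer.** Draw a second transform, with parameters $(2m,Q,\eta/(6R))$. From now on $A_i$, $k$, $D$ and $\operatorname{avg}$ refer to this transform. Set
$$z_{it}(f)=(A_iUf)[t]\in\mathbb R^{2k},$$
and apply the quantizer $q$ with $n=2k$. The choice of $C_2$ ensures $(n/w)\log(4w^2)\le(\log N)/Q$. Hence $q(z)$ has at most $4w^2N^{1/Q}$ non-zero entries.

**Pooling.** Define the probability vector $p(f)$ and the unit vector $V(f)$ by
$$p(f)_{i,y}=\frac1{DN}\sum_tq(z_{it}(f))_y,\qquad V(f)=\sqrt{\Pi\,p(f)}.$$
By (2), $|z_{it}(f)|\le2R\sqrt{DN}$. The labels $(i,y)$ that can occur therefore have encodings with $b=(\log N)^{O(1)}$ bits. We take $\Pi$ from Lemma 3 with $\Sigma=\lceil8w^2DN^{1+1/Q}\rceil$, enlarging $b$ if necessary. This $\Sigma$ bounds the number of non-zero entries of every difference $p(f)-p(h)$.

**Gain control.** The map $V$ is evaluated on a few rescaled copies of the input. For $0\le j\le J$, let $r_j(f)$ be the $\min\{2^j,N\}$-th smallest of the $N$ numbers $\|f-f^t\|$. Thus $r_0=0$, and each $r_j$ is translation-invariant and 2-Lipschitz. For $0\le j<J$ and $l\in\mathbb Z$, put
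$$\sigma_j(f)=\frac1{3S}\min_{j<i\le J}\frac{r_i(f)}{\sqrt{i-j}},\qquad\gamma_l(x)=\big(\min\{x-2^{l-1},\,2^{l+1}-x\}\big)_+.$$

**Definition 2.** For $0\le j<J$, let
$$\Phi^j(f)=\Big(r_{j+1}(f),\ \sigma_j(f),\ \sum_{l\text{ even}}\gamma_l(\sigma_j(f))V(2^{-l}f),\ \sum_{l\text{ odd}}\gamma_l(\sigma_j(f))V(2^{-l}f)\Big).$$
The feature extractor is
$$\Phi=\frac{\widetilde\Phi}{20L\sqrt J},\qquad\widetilde\Phi(f)=\big(\hat f[0],\Phi^0(f),\dots,\Phi^{J-1}(f)\big).$$

Each sum over $l$ has at most one non-zero term. Unlike the module-sequences of Wiatowski et al. (2016), this architecture mixes channels and selects its gain from the input.

## 4. Resolved pairs of signals

A single copy of $V$ separates two orbits only if they are not too crowded at its working scale. Crowding is measured by
$$\mu_f(x)=\operatorname{card}\{t:\|f-f^t\|\le x\}.$$

**Definition 3.** A pair $(f,h)$ is *resolved* if $r:=\|f-h\|=d(f,h)\in(0,R]$ and there is an integer $\nu\ge1$ with
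$$\mu_f(\theta r)\ge\nu,\qquad\mu_h(\theta r)\ge\nu,\qquad\mu_f(x)<2^{1+\lfloor x^2/S^2\rfloor}\nu\quad\text{for all }x\ge0. \tag{6}$$

Informally, the number of distinguishable translates grows slowly enough to be beaten by a Gaussian tail. The gain control makes every pair resolved in sufficiently many blocks $\Phi^j$, unless $\hat f[0]$ or one of the $r_j$ already separates it.

## 5. Analytical results

We count as one operation an arithmetic operation, comparison, square root, sine or cosine on real numbers, a bit operation, or a memory access. We also count as one operation taking the binary exponent of a real number, or the integer part of a number of size $N^{O(1)}$.

### 5.1. Global properties

**Theorem 1.** *Let $N\ge N_0$, and let $1\le Q\le\log N$ be an integer.*

*i) With probability at least $1-1/N$, the feature extractor $\Phi$ satisfies (1) for all $f,h\in H_N$ simultaneously, with*
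$$\kappa\le C\,Q^3\log^2(2Q)\sqrt{\log N}.$$

*ii) The number of features, the number of stored parameters, and the number of operations needed to evaluate $\Phi$ are at most $N^{1+2/Q}(\log N)^C$.*

*iii) Every map from $H_N$ into a Hilbert space that satisfies (1) has $\kappa\ge c\sqrt{\log N}$.*

*Proof.* See Appendix D.

The two ends of the tradeoff are as follows.

| Choice of $Q$ | Distortion | Operations and features |
|---|---|---|
| $\lceil3/\alpha\rceil$, with $\alpha>0$ fixed | $O(\sqrt{\log N})$, optimal | $O(N^{1+\alpha})$ |
| $\lfloor\log N\rfloor$ | $O(\log^4N)$ | $N(\log N)^{O(1)}$ |

A map satisfying (1) is injective near any signal with $N$ distinct translates, so it needs at least $2N$ real features. The second row is therefore optimal in all three quantities up to logarithmic factors.

Theorem 1 says that one fixed extractor serves every translation-invariant task. Classes at distance $\delta$ modulo translations remain at distance at least $\delta/\kappa$. By Kirszbraun's theorem, every translation-invariant 1-Lipschitz map into a Hilbert space is a $\kappa$-Lipschitz function of $\Phi$. Features known to accuracy $\delta$ determine the signal, up to translation, to accuracy $2\kappa\delta$. Since $\Phi$ is non-expansive, it also inherits any deformation sensitivity bound available for the input class, as in Wiatowski et al. (2016).

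**Remark 1.** Parts i) and ii) hold for every finite abelian group of order $N$, and so cover images and volumes. Their proofs use only Fourier expansion, the FFT, and the fact that characters take values in the $N$-th roots of unity.

**Remark 2.** The result is asymptotic, and we have not optimized the large constants. The filters are random. We do not give an efficient inversion algorithm or treat translations by fractions of a sample.

### 5.2. Local properties

**Theorem 2.** *Suppose that the conclusions of Proposition 1 (for both transforms), Lemma 1, and Lemma 3 hold. Let $f,h\in H_N$.*

*i) $U$ commutes with translations and is 4-Lipschitz. If $d(f,h)\le R$, then*
$$\|Uf-Uh\|\ge2^{-5}\min\{\|f-h\|,R\}.$$

*ii) If $d(f,h)\le R$, there are sets $E_i\subseteq\mathbb Z_N$ with $\sum_i\operatorname{card}E_i\le\eta DN$ such that, for $u,v\in\{f,h\}$, $t,s\notin E_i$, and $x=\|u^t-v^s\|$,*
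$$2^{-6}\min\{x,R\}-1\le|z_{it}(u)-z_{is}(v)|\le6x+1. \tag{7}$$

*iii) $V$ is translation-invariant and $8L$-Lipschitz. If $(f,h)$ is resolved, then*
$$|V(f)-V(h)|\ge2^{-11}\min\{\|f-h\|/S,\,1\}. \tag{8}$$

*Proof.* See Appendix C.

Thus the first layer maps the unbounded signal space into a sphere while keeping nearby orbits intact. The second assigns each position a short descriptor of the entire signal as seen from that position. Pooling then forgets the positions and keeps the descriptors.

## A. Appendix: Proof of Proposition 1

We use two standard facts (Boucheron et al., 2013; Vershynin, 2018).

**(G1)** If $F$ is an $\ell$-Lipschitz function of a standard real Gaussian vector, then $\operatorname{Var}F\le\ell^2$ and $\mathbb P(F-\mathbb EF\ge u)\le e^{-u^2/(2\ell^2)}$.

**(G2)** An $a\times b$ standard real Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$, except with probability at most $e^{-u^2/2}$.

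For each $\xi$, stack the matrices $D^{-1/2}G_{i\xi}$. Applying (G2) to the real and imaginary parts shows that all $N$ stacked matrices have norm at most 2, except with probability $N^{-3}$. Parseval's identity then gives (2).

The idea behind (3) is to reveal the filters in order of decreasing signal amplitude. Later groups of frequencies can be chosen in more ways, but they also concentrate more strongly.

**Discretization.** Round the real and imaginary parts of all Fourier coefficients of $f$ and $h$ towards zero, to multiples of $\varepsilon/(100\sqrt{Nm})$. Each signal moves by at most $\varepsilon/50$. The function $\Delta$ is 1-Lipschitz in its first argument and $3/2$-Lipschitz in its second. Given (2), the left side of (3) therefore changes by less than $\varepsilon/2$. It suffices to prove the bound $\varepsilon/2$ for rounded signals.

**Decomposition.** Order the frequencies by decreasing $|\hat f[\xi]|^2+|\hat h[\xi]|^2$, breaking ties in a fixed way. Partition them into sets $I_1,\dots,I_Q$ so that $I_1\cup\dots\cup I_j$ consists of the first $\lfloor N^{j/Q}\rfloor$. Since the total energy is at most 2,
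$$|\hat f[\xi]|^2+|\hat h[\xi]|^2\le2N^{-(j-1)/Q}\qquad(\xi\in I_j). \tag{9}$$
Fix $i,t,s$ and let $v=f^t-h^s$. Set $X_0=0$ and
$$X_j=\sum_{\xi\in I_1\cup\dots\cup I_j}G_{i\xi}\hat v[\xi],\qquad\beta_j^2=\sum_{\xi\in I_j}|\hat v[\xi]|^2,\qquad\delta_j=\Big||X_j|-\sqrt{|X_{j-1}|^2+\beta_j^2}\Big|.$$
Then $X_Q=A_if[t]-A_ih[s]$. As $x\mapsto\sqrt{x^2+\beta^2}$ is 1-Lipschitz, induction gives $\big||X_Q|-\|v\|\big|\le\sum_j\delta_j$. Also $\sum_j\beta_j\le\sqrt Q\|v\|$. Hence
$$\Delta(|X_Q|,\|v\|)\le\sum_jW_{ij}(t,s),\qquad W_{ij}(t,s):=\Big(\delta_j-\frac{\beta_j}{2\sqrt Q}\Big)_+.$$
The left side of (3) is thus at most $\sum_jZ_j$, where
$$Z_j=\max_{\pi_1,\dots,\pi_D}\operatorname{avg}W_{ij}(t,\pi_it).$$

**Expectation.** Condition on all $G_{i\xi}$ with $\xi\in I_1\cup\dots\cup I_{j-1}$. The vector $X_j-X_{j-1}$ has independent complex Gaussian entries of variance $\beta_j^2/k$. Thus $|X_j|$ is a $(\beta_j/\sqrt k)$-Lipschitz function of a standard Gaussian vector, with second moment $|X_{j-1}|^2+\beta_j^2$. Both parts of (G1) give
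$$\mathbb P\big(\delta_j>(1+u)\beta_j/\sqrt k\big)\le2e^{-u^2/2}.$$
Since $\beta_j\le2$ and $k/Q\ge C_1\log N$, integration yields $\mathbb EW_{ij}(t,s)\le N^{-4}$. Bounding $W_{ij}(t,\pi_it)$ by $\sum_sW_{ij}(t,s)$, we obtain
$$\mathbb EZ_j\le N^{-3}\le\frac{\varepsilon}{4Q}.$$

**Concentration.** Keep the conditioning, and perturb the matrices $G_{i\xi}$, $\xi\in I_j$, by $M_{i\xi}$. Each $W_{ij}$ is 1-Lipschitz in $X_j$. Because the $\pi_i$ are permutations, Cauchy–Schwarz and Parseval bound the change in $Z_j$ by
$$\Big(\frac1D\sum_{i,\ \xi\in I_j}|M_{i\xi}\hat f[\xi]|^2\Big)^{1/2}+\Big(\frac1D\sum_{i,\ \xi\in I_j}|M_{i\xi}\hat h[\xi]|^2\Big)^{1/2}.$$
The real coordinates of $G_{i\xi}$ have variance $1/(2k)$. By (9), $Z_j$ is therefore an $\ell$-Lipschitz function of a standard Gaussian vector, with $\ell^2=4N^{-(j-1)/Q}/(kD)$. Now (G1) gives
$$\mathbb P\Big(Z_j>\frac\varepsilon{2Q}\Big)\le\exp\Big(-\frac{\varepsilon^2kDN^{(j-1)/Q}}{128Q^2}\Big)\le\exp\Big(-\frac{C_1^2}{128}\,mN^{j/Q}\log N\Big). \tag{10}$$
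This bound is uniform in the conditioning, so it also holds unconditionally.

**Union bound.** The random variable $Z_j$ depends on $(f,h)$ only through the ordered list of the first $\lfloor N^{j/Q}\rfloor$ frequencies and the rounded coefficients on them. The number of such data is at most
$$\big(N(300N^2)^{4m}\big)^{N^{j/Q}}\le\exp\big(CmN^{j/Q}\log N\big).$$
For large $C_1$, summing (10) over these data and over $j$ gives at most $N^{-3}$. Outside this event, $\sum_jZ_j\le\varepsilon/2$ for all rounded pairs. ∎

## B. Appendix: Non-linearities and pooling

**Proof of Lemma 1.** By (G2), $m^{-1}\sum_j\langle\omega_j,v\rangle^2\le4|v|^2$ for all $v$, except with probability $e^{-cm}$. On this event $\rho$ is 2-Lipschitz.

Write $|\rho(z)-\rho(z')|=F(z-z')$, where $F(v)^2=m^{-1}\sum_j|e^{i\langle\omega_j,v\rangle}-1|^2$. For $|v|\ge1$ we have $\mathbb EF(v)^2=2-2e^{-|v|^2/2}>0.78$. By Hoeffding's inequality, $F(v)\ge3/4$ except with probability $e^{-cm}$.

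The shell $1\le|v|\le4N^2$ contains a $1/8$-net with at most $(65N^2)^n$ points. A union bound and the Lipschitz property give $F\ge1/2$ on the whole shell, with the required probability.

For $0<|v|<1$, let $a=\lceil1/|v|\rceil\le2/|v|$. Since $|e^{iax}-1|\le a|e^{ix}-1|$, we get $F(v)\ge F(av)/a\ge|v|/4$. ∎

**Proof of Lemma 2.** First let $n=w$, and put $x=3wz$. For $a\in\mathbb Z^w$, let $\lambda_a(x)$ be the probability that $\lfloor x+\tau(1,\dots,1)\rfloor=a$, where $\tau$ is uniform on $[0,1)$. These are the barycentric coordinates of the Freudenthal triangulation.

The map $\lambda$ is continuous and piecewise affine. Its non-zero entries are the gaps into which the fractional parts of $x_1,\dots,x_w$ divide $[0,1]$. Hence $\lambda$ is 2-Lipschitz, has at most $w+1$ non-zero entries, and satisfies $|\lambda|\ge(w+1)^{-1/2}$. The unit vector $\psi=\lambda/|\lambda|$ is therefore $2\sqrt{w+1}$-Lipschitz. If $\psi_a(x)>0$, then $|x_j-a_j|\le1$ for all $j$.

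Draw $a$ with probability $\psi_a(x)^2$. Then draw $j\in\{1,\dots,w\}$ uniformly, and a sign $\pm$ with probability $\frac12\pm\frac14(x_j-a_j)$. With $\mathbf e_j$ the $j$-th coordinate vector, output
$$Y=\frac{a\pm2w\,\mathbf e_j}{3w}.$$
There are at most $2w(w+1)\le4w^2$ outcomes. Moreover, $\mathbb E[Y\mid a]=z$ and $|Y-z|\le(\sqrt w+2w)/(3w)\le1$.

For fixed $a$, the square roots of the conditional probabilities of $(j,\pm)$ form a unit vector. Its derivative in $x$ has norm at most 1 on the support of $\psi_a$, because the sign probabilities are at least $1/4$. The square root of the joint law is thus $(2\sqrt{w+1}+1)$-Lipschitz in $x$, and $12w^{3/2}$-Lipschitz in $z$. By (5), the same holds for the law of $Y$.

For general $n$, pad $z$ with zeros, treat blocks of length $w$ independently, and discard the padded coordinates. Part i) is immediate. Part iii) follows from Hoeffding's lemma in each block. For non-negative unit vectors $u_j,u'_j$,
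$$\Big|\bigotimes_ju_j-\bigotimes_ju_j'\Big|^2=2-2\prod_j\langle u_j,u'_j\rangle\le\sum_j|u_j-u_j'|^2.$$
Together with (5), this proves ii). ∎

**Proof of Lemma 3.** We follow the expander argument of Berinde et al. (2008). Identify the columns with $\mathbb F_{2^b}$, and let $M$ be the power of two in $[2^8\Sigma,2^9\Sigma)$. Draw $2b$ independent uniform polynomials of degree less than $\Sigma$ over this field. Keeping $\log_2M$ bits of their values gives functions $\chi_1,\dots,\chi_{2b}$, each with uniform, $\Sigma$-wise independent values. Set
$$(\Pi v)_{i,y}=\frac1{2b}\sum_{a:\chi_i(a)=y}v_a.$$
A polynomial of degree less than $\Sigma$ can be evaluated at $\Sigma$ points in $\Sigma(\log2\Sigma)^{O(1)}$ field operations (von zur Gathen & Gerhard, 2013, Ch. 10). This gives the operation count.

Fix distinct $a_1,\dots,a_\ell$ with $\ell\le\Sigma$. Let $n_j$ count the $i$ for which $\chi_i(a_j)\in\{\chi_i(a_1),\dots,\chi_i(a_{j-1})\}$. Given the earlier values, each such collision has probability at most $2^{-8}$. Hence
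$$\mathbb P\big(n_1+\dots+n_\ell\ge b\ell/2\big)\le2^{2b\ell}\,2^{-4b\ell}.$$
There are at most $2^{b\ell}$ lists of length $\ell$. Except with probability $2^{1-b}\le N^{-2}$, every list therefore has $n_1+\dots+n_\ell<b\ell/2$.

Now list the support of $v$ in order of decreasing magnitude. Summation by parts gives $\sum_jn_j|v_{a_j}|\le(b/2)|v|_1$. In each row, the modulus of the sum is at least the modulus of its first term minus the moduli of the others. Thus
$$2b|\Pi v|_1\ge2b|v|_1-2\sum_jn_j|v_{a_j}|\ge b|v|_1.\qquad∎$$

## C. Appendix: Proof of Theorem 2

**Proof of i).** Covariance is clear, and the Lipschitz bound follows from (2) and Lemma 1. For the lower bound, rescale so that $R=1$.

Let $0<\|v\|\le2N^{3/2}$. By (2), $|Bv[t]|\le4N^2$ for all $t$. The number $|Bv[t]|$ is at least the mean of the norms of the individual first-layer bank outputs at $t$. So (4), with $\varepsilon=1/8$, and Markov's inequality give $|Bv[t]|\ge\|v\|/4$ for at least half of all $t$. Lemma 1 now yields
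$$\|Uf-Uh\|\ge2^{-5}\min\{\|v\|,1\} \tag{11}$$
for either $v=f-h$ or $v=Kf-Kh$, provided that $\|v\|\le2N^{3/2}$.

If $\|f-h\|\le2N^{3/2}$, we are done. Otherwise choose $t$ with $\|h-f^t\|\le1$. Then $\|f-f^t\|\ge4$, and
$$\|Kf-(Kf)^t\|^2=\sum_\xi\min\{|\hat f[\xi]|,N\}^2\,|1-e_\xi[t]|^2.$$
Every non-zero $|1-e_\xi[t]|$ is at least $4/N$. So either one clipped frequency contributes at least 16, or the sum equals $\|f-f^t\|^2\ge16$. It follows that $3\le\|Kf-Kh\|\le2N^{3/2}$, and (11) applies.

**Proof of ii).** Fix $(u,v)\in\{(f,f),(f,h),(h,h)\}$. Call $(t,s)$ bad for bank $i$ if
$$\Delta\big(|z_{it}(u)-z_{is}(v)|,\ \|(Uu)^t-(Uv)^s\|\big)>1.$$
For each $i$, choose a maximal family of bad pairs with distinct first entries and distinct second entries. Each family extends to a permutation. Applying (3) to $Uu/R$ and $Uv/R$ shows that these families contain at most $\eta DN/6$ pairs in total.

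Let $E_i$ contain both entries of all chosen pairs, for all three choices of $(u,v)$. Then $\sum_i\operatorname{card}E_i\le\eta DN$. By maximality, no pair $t,s\notin E_i$ is bad. Combining this with i) gives (7).

**Proof of iii).** Translating $f$ permutes the positions $t$, so $V$ is invariant. By (2) and i),
$$\operatorname{avg}|z_{it}(f)-z_{it}(h)|^2\le64\|f-h\|^2. \tag{12}$$
Lemma 2 ii) and (5) show that $V$ is $8L$-Lipschitz. Probability vectors satisfy $|x-x'|_1\le2|\sqrt x-\sqrt{x'}|$, so Lemma 3 gives
$$|V(f)-V(h)|\ge\tfrac14|p(f)-p(h)|_1. \tag{13}$$

Now let $(f,h)$ be resolved, with $r$ and $\nu$ as in Definition 3. For $v\in\{f,h\}$ put $T_v=\{t:\|v-v^t\|\le\theta r\}$, a set with at least $\nu$ elements. Call $\mathcal N\subseteq\mathbb Z_N$ *$v$-separated* if $\|v^s-v^{s'}\|>2\theta r$ for distinct $s,s'\in\mathcal N$. We first show that quantization rarely moves a descriptor towards a distant translate.

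**Claim.** *Let $u,v\in\{f,h\}$, $t\notin E_i$, and $z=z_{it}(u)$. Let $\max\{r,2^{11}\}\le x_0\le R$. Suppose that $\mathcal N\subseteq\mathbb Z_N\setminus E_i$ is $v$-separated and that $x_s:=\|u^t-v^s\|\ge x_0$ for all $s\in\mathcal N$. If $|a-z|\le2^{-8}x_0$ and $Y$ has law $q(z)$, then*
$$\mathbb P\big(|Y-z_{is}(v)|\le|Y-a|\text{ for some }s\in\mathcal N\big)\le5e^{-2^{-20}x_0^2}. \tag{14}$$

*Proof of the claim.* The sets $s+T_v$, $s\in\mathcal N$, are disjoint. If $x_s\le x$ and $s'\in s+T_v$, then $\|f^t-f^{s'}\|\le x+\theta r+2r\le4x$. By (6),
$$\operatorname{card}\{s\in\mathcal N:x_s\le x\}\le\mu_f(4x)/\nu\le2^{1+16x^2/S^2}.$$

Fix $s\in\mathcal N$ and write $z'=z_{is}(v)$. By (7), $|z-z'|\ge2^{-7}\min\{x_s,R\}\ge2|z-a|$. The event $|Y-z'|\le|Y-a|$ implies
$$2\langle Y-z,z'-a\rangle\ge|z-z'|^2-|z-a|^2\ge\tfrac34|z-z'|^2.$$
Since $|z'-a|\le\frac32|z-z'|$, Lemma 2 iii) bounds its probability by $e^{-|z-z'|^2/32}$.

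Group the indices with $x_s\le R$ according to $jx_0\le x_s<(j+1)x_0$. The probability in (14) is at most
$$Ne^{-2^{-19}R^2}+\sum_{j\ge1}2^{1+64j^2x_0^2/S^2}\,e^{-2^{-19}j^2x_0^2}.$$
As $2^{-20}R^2\ge\log N$ and $S\ge2^{13}$, this is at most $5e^{-2^{-20}x_0^2}$. This proves the claim.

We now distinguish two cases.

*Case 1: $r\ge2^{11}$.* For each bank $i$ with $E_i\ne\mathbb Z_N$ and each $v\in\{f,h\}$, choose a maximal $v$-separated subset $\mathcal N_{iv}$ of $\mathbb Z_N\setminus E_i$. Let $\mathcal R$ be the set of labels $(i,y)$ for which $y$ is strictly closer to $\{z_{is}(f):s\in\mathcal N_{if}\}$ than to $\{z_{is}(h):s\in\mathcal N_{ih}\}$.

Let $t\notin E_i$ and $u\in\{f,h\}$. By maximality and (7), some $a=z_{is}(u)$ with $s\in\mathcal N_{iu}$ satisfies
$$|a-z_{it}(u)|\le12\theta r+1\le2^{-8}r.$$
Every translate of the other signal is at distance at least $r$ from $u^t$. Apply the claim with $x_0=r$. The label $(i,Y)$ falls on the wrong side of $\mathcal R$ with probability at most $5e^{-4}<1/8$. Therefore $p(f)(\mathcal R)\ge7/8-\eta$ and $p(h)(\mathcal R)\le1/8+\eta$. So $|p(f)-p(h)|_1\ge1$, and (13) gives (8).

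*Case 2: $r<2^{11}$.* We first show that $f$ and $h$ are almost periodic with respect to the same subgroup. Let
$$\Gamma=\{t:\|f-f^t\|\le S/2\}.$$
Every $s\in T_f\cup T_h$ satisfies $\|f-f^s\|\le3r<S/2$. For $t\in\Gamma$ and $v\in\{f,h\}$, the sets $T_v$ and $t+T_v$ therefore lie in $\{s:\|f-f^s\|<S\}$. By (6), that set has fewer than $2\nu$ elements, so the two sets intersect. Hence
$$\|v-v^t\|\le2\theta r\qquad(t\in\Gamma,\ v\in\{f,h\}). \tag{15}$$
In particular $\Gamma$ is closed under addition, and so it is a subgroup.

Let $g$ be the mean of $(Uf-Uh)^t$ over $t\in\Gamma$. By i) and (15),
$$\|g\|\ge2^{-5}r-16\theta r\ge2^{-6}r.$$
The signal $A_ig$ is constant on each coset $\tau$ of $\Gamma$. Let $b_{i\tau}$ be a unit vector in the direction of its value there, chosen arbitrarily if that value is zero. Write $\tau(t)$ for the coset of $t$. Averaging within cosets and using (4), we obtain
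$$\operatorname{avg}\big\langle z_{it}(f)-z_{it}(h),\,b_{i\tau(t)}\big\rangle=\operatorname{avg}|A_ig[t]|\ge\tfrac14\|g\|\ge2^{-8}r. \tag{16}$$

We next construct a bounded function of the label that detects this displacement. For every coset $\tau$ not contained in $E_i$, choose $s_\tau\in\tau\setminus E_i$ and define the center $a_{i\tau}=z_{is_\tau}(f)$. Given $y$, take a nearest center $a_{i\tau}$, and let $\phi_i(y)$ be $\langle y-a_{i\tau},b_{i\tau}\rangle$ clipped to $[-S,S]$. If bank $i$ has no centers, set $\phi_i=0$.

Fix $i,t$. Write $z=z_{it}(f)$, $z'=z_{it}(h)$ and $\tau=\tau(t)$, and let $\mathbb E_z$ denote expectation under $q(z)$. Define
$$\mathrm{err}_{it}=\big|\mathbb E_z\phi_i-\mathbb E_{z'}\phi_i-\langle z-z',b_{i\tau}\rangle\big|.$$
Since $|q(z)-q(z')|_1\le2L|z-z'|$, we always have $\mathrm{err}_{it}\le3SL|z-z'|$.

For $t\notin E_i$ the error is much smaller. By (7) and (15), both $z$ and $z'$ lie within $2^{14}$ of $a_{i\tau}$. The representatives of the other cosets form an $f$-separated set. The corresponding translates of $f$ are at distance at least $S/2-r\ge S/4$ from both $f^t$ and $h^t$. As $S\ge2^{24}$, the claim applies with $x_0=S/4$ and $a=a_{i\tau}$. By Lemma 2 iii), $|\langle Y-a_{i\tau},b_{i\tau}\rangle|>S$ has probability at most $2e^{-S^2/8}$. Consequently
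$$F(y)=\phi_i(y)-\langle y-a_{i\tau},b_{i\tau}\rangle$$
vanishes except with probability $7e^{-2^{-24}S^2}$, under either $q(z)$ or $q(z')$. Its fourth moment under either law is at most $CS^4$. By Cauchy–Schwarz, its second moment is at most $CS^2e^{-cS^2}$.

The quantizer is unbiased, so $\mathrm{err}_{it}=|\mathbb E_zF-\mathbb E_{z'}F|$. Factoring $q(z)-q(z')$ as a difference of squares gives
$$\mathrm{err}_{it}\le\big|\sqrt{q(z)}-\sqrt{q(z')}\big|\Big(\sqrt{\mathbb E_zF^2}+\sqrt{\mathbb E_{z'}F^2}\Big)\le CLSe^{-cS^2/2}|z-z'|.$$
Since $S=C_3\sqrt{\log L}$ with $C_3$ large, this is at most $2^{-13}|z-z'|$.

Combining the two error bounds with (12) and Cauchy–Schwarz,
$$\operatorname{avg}\mathrm{err}_{it}\le\big(2^{-13}+3SL\sqrt\eta\big)\,8r\le2^{-9}r.$$
Together with (16) and $|\phi_i|\le S$, this yields
$$S\,|p(f)-p(h)|_1\ge\sum_{i,y}\phi_i(y)\big(p(f)_{i,y}-p(h)_{i,y}\big)\ge2^{-9}r.$$
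Now (13) gives (8). ∎

## D. Appendix: Proof of Theorem 1

**Proof of i).** The hypotheses of Theorem 2 hold with probability at least $1-4N^{-2}\ge1-1/N$. We work on this event.

*Upper bound.* Consider $\sum_{l\text{ even}}\gamma_l(x)V(2^{-l}f)$, or the corresponding sum over odd $l$. For fixed $f$ it is 1-Lipschitz in $x\ge0$, because $|V|=1$ and the supports of the weights have disjoint interiors. For fixed $x$ it is $8L$-Lipschitz in $f$, because $\gamma_l\le2^l$. As $\sigma_j$ is 1-Lipschitz, each sum in Definition 2 is $9L$-Lipschitz. The squared Lipschitz constant of $\widetilde\Phi$ is thus at most
$$1+J(5+162L^2)\le(20L\sqrt J)^2.$$
All features are translation-invariant, which gives the upper bound in (1).

*One block.* Suppose $\sigma_j(f)>0$, and let $l$ be the integer with $\frac232^l\le\sigma_j(f)<\frac432^l$. We claim that, for every $h$,
$$|\Phi^j(f)-\Phi^j(h)|\ge\frac{2^l}{12}\,\big|V(2^{-l}f)-V(2^{-l}h)\big|. \tag{17}$$
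This is immediate if $|\sigma_j(f)-\sigma_j(h)|\ge2^l/6$. Otherwise $\sigma_j(h)\in(2^{l-1},2^{l+1})$. The sums with the parity of $l$ then equal $aV(2^{-l}f)$ and $a'V(2^{-l}h)$, with $a\ge2^l/6$ and $a'\ge0$. For unit vectors $x,x'$,
$$a|x-x'|\le|ax-a'x'|+|a-a'|\le2|ax-a'x'|,$$
and (17) follows.

*Lower bound.* Let $r=d(f,h)>0$, and translate $h$ so that $\|f-h\|=r$. We show that $|\widetilde\Phi(f)-\widetilde\Phi(h)|\ge cr/S$.

Let $j\in\{0,\dots,J\}$ be the largest index with $r_j(f)\le\theta r/2$. If $r_j(h)>\theta r$, then $j\ge1$ and the feature $r_j$ gives the bound. So assume $r_j(h)\le\theta r$. If $j=J$, then $f$ and $h$ are each within $\theta r$ of their means, and $|\hat f[0]-\hat h[0]|\ge r/2$. So assume also that $j<J$.

Let $\sigma=3S\sigma_j(f)$, and let the minimum defining $\sigma_j(f)$ be attained at $j+n$, where $1\le n\le J$. By maximality of $j$,
$$\sigma\sqrt n=r_{j+n}(f)>\theta r/2. \tag{18}$$
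With $\nu=2^j$ we have $\mu_f(\theta r)\ge\nu$ and $\mu_h(\theta r)\ge\nu$. Moreover,
$$\mu_f(x)<2^{1+\lfloor x^2/\sigma^2\rfloor}\nu\qquad(x\ge0). \tag{19}$$
To see this, put $i=j+1+\lfloor x^2/\sigma^2\rfloor$. If $i\le J$, then $r_i(f)\ge\sigma\sqrt{i-j}>x$, so $\mu_f(x)<2^i$. If $i>J$, then $\mu_f(x)\le N<2^i$.

There are at least $n/2$ integers $j'\in[j,j+n/2]$. Each satisfies
$$\sigma\le3S\sigma_{j'}(f)\le\frac{r_{j+n}(f)}{\sqrt{n/2}}=\sqrt2\,\sigma.$$
The integer $l$ attached to block $j'$ in (17) therefore obeys $\sigma/(4S)<2^l<\sigma/S$. By (18),
$$2^{-l}r\le4Sr/\sigma\le8S\sqrt J/\theta=R.$$
By (19) and $2^{-l}\sigma>S$, the pair $(2^{-l}f,2^{-l}h)$ is resolved. Thus (8) and (17) give
$$|\Phi^{j'}(f)-\Phi^{j'}(h)|\ge c\min\{r,\sigma\}/S.$$
Summing the squares over these $j'$ and using (18),
$$|\widetilde\Phi(f)-\widetilde\Phi(h)|^2\ge\frac{c^2}{2S^2}\min\{r^2,n\sigma^2\}\ge\frac{c^2\theta^2r^2}{8S^2}.$$
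Consequently $\kappa\le CLS\sqrt J$. Since $L=O(Q^3\log^{3/2}(2Q))$ and $S=O(\log^{1/2}(2Q))$, this proves i).

**Proof of ii).** The numbers $\|f-f^t\|$ are obtained from the autocorrelation of $f$. One FFT-based correlation and one sort therefore give all $r_j(f)$, and hence all $\sigma_j(f)$. The map $V$ is evaluated at most $2J$ times.

In each evaluation the first layer costs $N(\log N)^{O(1)}$ operations. The second transform has $D\le N^{1/Q}(\log N)^{O(1)}$ banks, each applied by FFT in $N(\log N)^{O(1)}$ operations. Quantization produces at most $\Sigma\le N^{1+2/Q}(\log N)^{O(1)}$ weighted labels, at polylogarithmic cost per label. By Lemma 3, pooling takes $\Sigma(\log N)^{O(1)}$ operations and yields at most that many features. The matrices $G_{i\xi}$, the vectors $\omega_j$, and the hash polynomials fit within the same bound.

**Proof of iii).** Let $n=\lceil16\log N\rceil$. The number of $a\in\mathbb Z^n$ with $|a|^2\le n/1000$ is at most
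$$\Big(e^{7/1000}\sum_{j\in\mathbb Z}e^{-7j^2}\Big)^n\le e^{n/100}.$$
Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\mathbb Z_N$. Each such $a\ne0$ satisfies $\sum_ja_j\xi_j\equiv0\pmod N$ with probability at most $\sqrt n/N$. For $N\ge N_0$ we can therefore fix frequencies that satisfy none of these relations. In particular, they are distinct.

For $\vartheta\in(\mathbb R/2\pi\mathbb Z)^n$, put $f_\vartheta=\sum_je^{i\vartheta_j}e_{\xi_j}$. Let $\vartheta,\vartheta'$ be independent and uniform. For each $t$, Hoeffding's inequality gives
$$\mathbb P\big(\|f_\vartheta-f_{\vartheta'}^t\|^2\le n\big)\le e^{-n/8}\le N^{-2}.$$
A union bound over $t$ yields $\mathbb E\,d(f_\vartheta,f_{\vartheta'})^2\ge n/2$.

Let $\Phi$ be any Hilbert-valued map satisfying (1), and set $F(\vartheta)=\Phi(f_\vartheta)$. By translation invariance, the Fourier coefficient $\hat F(a)$ vanishes unless $\sum_ja_j\xi_j\equiv0\pmod N$. Since $F$ is 1-Lipschitz in each variable, $\sum_a|a|^2|\hat F(a)|^2\le n$. Therefore
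$$\frac n{2\kappa^2}\le\mathbb E|F(\vartheta)-F(\vartheta')|^2=2\sum_{a\ne0}|\hat F(a)|^2\le2000,$$
and $\kappa\ge c\sqrt{\log N}$. ∎
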